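\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\title{\LARGE\bf LQG Control under Undisclosed Adversarial Attack:\\ Asymptotic Value and Stabilization Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, D\'an and Liu introduced a game in which an adversary multiplies the observation of an LQG controller by a gain in $[\varepsilon',\varepsilon]$ and adds noise, subject to an information floor $\frac12\log\lambda$. Their state is scalar and the attack is disclosed after every stage. We study the game without disclosure, for vector states, positive gains and arbitrary nonlinear controllers, with the floor imposed as a variance ratio. For any linear plant, we determine the finite-horizon value against a state-aware adversary in the limit of many jointly attacked copies, and show that randomized linear controllers are asymptotically optimal. For fully actuated plants with a symmetric system matrix, we identify the asymptotic stabilization threshold $\Lambda$, given by $1-1/\Lambda=(1-1/\lambda)\,4\varepsilon\varepsilon'/(\varepsilon+\varepsilon')^2$. Static linear feedback stabilizes the plant if all squared eigenvalues are below $\Lambda$. If $r\ge1$ of them exceed $\Lambda$ by a fixed factor, and either $r$ or $\Lambda$ is large, then an attack whose parameters are drawn without looking at the state defeats every controller. The largeness condition cannot be dropped.
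\end{abstract}

\section{INTRODUCTION}
Small perturbations of the observations can severely degrade a learned control policy~\cite{huang}. How much of the loss can be avoided by an agent that knows it is under attack? Li, D\'an and Liu~\cite{ldl} posed this question for linear quadratic Gaussian (LQG) control. Their adversary replaces a scalar state $s_i$ by $\pi_is_i+c_i$, where $\pi_i\in[\varepsilon',\varepsilon]$ and the noise $c_i$ must leave at least $\frac12\log\lambda$ nats of information. They obtain stationary equilibria when the open-loop pole $\alpha$ satisfies $\alpha^2<\lambda$, both for a fixed gain and for gains of either sign.

That analysis requires the adversary to announce its gain and noise variance after each stage, which keeps the agent's belief Gaussian. Removing this assumption and treating vector states are the two problems left open in~\cite{ldl}. Without the announcement the belief is no longer Gaussian, and the agent's actions affect how much it learns. A bound on what the agent can achieve must therefore cover nonlinear strategies that probe the attack.

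We remove both restrictions, for $0<\varepsilon'\le\varepsilon$ and with the floor written as a variance ratio. Our first result is the value of the game against an adversary that sees the state, for an arbitrary plant and horizon, in the limit where many copies of the plant are attacked together. Randomized linear strategies are optimal in this limit. They also keep the average cost per copy bounded, uniformly in the number of copies, whenever any strategy can. For the plant of~\cite{ldl} the limit is given by two coupled Riccati recursions.

Our second result is that secrecy replaces $\lambda$ in the stabilization condition by the number $\Lambda\le\lambda$ defined by
\begin{equation}
1-\frac1\Lambda=\Big(1-\frac1\lambda\Big)\frac{4\varepsilon\varepsilon'}{(\varepsilon+\varepsilon')^2}.\label{Lam}
\end{equation}
For fully actuated symmetric plants, this threshold is asymptotically exact in two regimes: many unstable modes, and small perturbations. The second regime includes the scalar plant. In both, the adversary needs only randomization based on public information, as in~\cite{ldl}. We do not find the exact threshold for a fixed dimension and a fixed attack strength, and we show that it can exceed $\Lambda$.

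Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:mod} defines the game. The results are in Section~\ref{sec:an} and are illustrated in Section~\ref{sec:num}. Section~\ref{sec:con} lists open questions. The longer proofs are in the appendix.

{\bf Notation:} $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\preceq$ the semidefinite order. We write $\Var=\tr\Cov$. The symbols $H$, $h$, $I(\cdot\,;\cdot)$ and $\KL$ denote entropy, differential entropy, mutual information and relative entropy, in nats. Symbols introduced in a proof are local to it.

\section{RELATED WORK}\label{sec:rel}
The game of~\cite{ldl} is a dynamic form of cheap talk~\cite{cs}; see~\cite{syg} for dynamic quadratic signaling. For $0<\varepsilon'<\varepsilon$, only two stages are treated in~\cite[Theorem 6]{ldl}, where the adversary mixes the two extreme gains. Our high-dimensional attack uses the same proportions as the spectrum of a random matrix. The resulting factor in~\eqref{Lam} is the constant of Kantorovich's inequality.

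The two extreme cases of~\eqref{Lam} are familiar. For $\varepsilon'=\varepsilon$, the condition $\alpha^2<\lambda$ is that of the data-rate and signal-to-noise theorems~\cite{ne,bmf}. For $\lambda=\infty$, one recovers the sector bound for quadratic stabilization~\cite{fx}. Nonlinear control does not improve on linear $H_\infty$ control~\cite{kp}, and linear control is optimal in Wasserstein-robust LQG~\cite{tikk}. Those results do not cover a bound on the gain at every instant, under which nonlinear control does help (Proposition~\ref{p:non}).

The closest converse is due to Ding, Peres, Ranade and Zhai~\cite{dprz}. For a scalar state observed through i.i.d.\ continuous multiplicative noise, they prove that nonlinear control can beat linear control, and that sufficiently fast growth cannot be stabilized. Their bounds do not match. We borrow their idea of revealing the magnitude of the state to the controller. Li et al.~\cite{li26} give directed-information conditions for stabilization with a prescribed sensor. We use the same kind of entropy balance, but must also construct the sensor and bound its information rate under every controller.

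Our proofs also use the Gaussian correlated jammer~\cite{basar}, the comparison of entropies through Wasserstein distance~\cite{pw}, and zooming as in quantized control~\cite{bl}. Passing to many copies of a control problem was used for Witsenhausen's counterexample in~\cite{gs}.

\section{ADVERSARIAL LQG CONTROL WITHOUT DISCLOSURE}\label{sec:mod}
The state $s_i\in\mathbb R^n$, the observation $\hat s_i$ and the action $a_i$ satisfy
\begin{equation}
s_{i+1}=As_i+Ba_i+z_i,\qquad \hat s_i=\Pi_is_i+c_i .
\end{equation}
Here $s_1\sim\cN(\mu_1,\sigma_1^2I)$ and $z_i\sim\cN(0,\omega^2I)$ are independent, with $\sigma_1,\omega>0$. Stage $i$ costs the agent $s_i^TQs_i+a_i^TRa_i$, where $Q,R\succ0$. The action $a_i$ may be any measurable function of $\hat s_1,\dots,\hat s_i$ and a private random seed.

\subsection{Adversarial Model}
At stage $i$ the adversary chooses a symmetric matrix $\Pi_i$ with spectrum in $[\varepsilon',\varepsilon]$, where $0<\varepsilon'\le\varepsilon$, and a covariance matrix $D_i$. Then $c_i$ is drawn from $\cN(0,D_i)$. The choice may be random, and may depend on $s_i$ and on the entire past, apart from the agent's seed. It is never announced.

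Let $\cF_i=\sigma(\hat s_j,a_j:j<i)$ be the public history and let $\Sigma_i=\Cov(s_i|\cF_i)$. As usual in partially observed control, the states and attack parameters up to stage $i$ are independent of the seed given $\cF_i$, and their conditional law is determined by the adversary's strategy alone.

Fix $\lambda\in(1,\infty]$. An attack is {\it admissible} if, almost surely against every agent,
\begin{equation}
E[\tr D_i|\cF_i]\le\frac{\Var(\Pi_is_i|\cF_i)}{\lambda-1}.\label{floor}
\end{equation}
That is, the conditional variance of the observation is at least $\lambda$ times that of the noise. An attack is {\it blind} if $(\Pi_i,D_i)$ is drawn from a law that depends only on $\cF_i$, and
\begin{equation}
D_i\preceq\Pi_i\Sigma_i\Pi_i/(\lambda-1).\label{blind}
\end{equation}
Blind attacks are admissible. For $n=1$, \eqref{blind} is the constraint of~\cite{ldl}. For a Gaussian belief in any dimension, it says that every nonzero linear measurement of $\hat s_i$ carries at least $\frac12\log\lambda$ nats about $s_i$, given the attack parameters.

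Put $\rho=(\varepsilon-\varepsilon')/(\varepsilon+\varepsilon')$ and $\eta=1-1/\lambda$. After rescaling the observation we may assume $[\varepsilon',\varepsilon]=[1-\rho,1+\rho]$. Then
\begin{equation}
\hat s_i=s_i+w_i+c_i,\qquad |w_i|\le\rho|s_i|,\qquad 1/\Lambda=1-\eta+\eta\rho^2 .
\end{equation}
Conversely, every $w_i$ with $|w_i|\le\rho|s_i|$ is produced by taking $\Pi_i-I$ to be a multiple of a reflection. We exclude the trivial case $\rho=0$, $\lambda=\infty$.

\subsection{The Game}
In the {\it $k$-fold game} there are $k$ copies of the plant, with independent initial states and disturbances. The adversary attacks the stacked state in $\mathbb R^{nk}$, and the agent controls all copies jointly. We write $s_i$ as an $n\times k$ matrix. Let $J_N^k(f,g)$ be the expected cost of $N$ stages, divided by $k$, under an agent strategy $f$ and an admissible attack $g$. The lower and upper values are
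\[
\underline J_N^k=\sup_g\inf_fJ_N^k(f,g)\;\le\;\overline J_N^k=\inf_f\sup_gJ_N^k(f,g).
\]
A strategy is {\it randomized linear} if, given the seed, it applies the same time-varying linear controller to each copy. The controller's initial state may depend on $\mu_1$.

\section{EQUILIBRIUM ANALYSIS}\label{sec:an}
All our guarantees for linear strategies rest on the following observation.

\begin{lemma}\label{l:key}
Consider one stage of an admissible attack. Let $e=s-\mu$, where $\mu$ is known to the agent before the stage, and let $s,e$ be square integrable. Then $Ece^T=Ecw^T=0$ and
\begin{equation}
E|w|^2\le\rho^2E|s|^2,\qquad E|c|^2\le E|e+w|^2/(\lambda-1).\label{mom}
\end{equation}
These properties imply
\begin{equation}
E|e-\eta(e+w+c)|^2\le(1-\eta)E|e|^2+\eta\rho^2E|s|^2.\label{key}
\end{equation}
\end{lemma}
\begin{proof}
The noise is conditionally centered, and the conditional variance in~\eqref{floor} is at most the conditional second moment about $\mu$. This gives the first claims. Since $\eta^2/(\lambda-1)=\eta(1-\eta)$, \eqref{key} follows from the identity
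\[
|e-\eta(e+w)|^2+\eta(1-\eta)|e+w|^2=(1-\eta)|e|^2+\eta|w|^2 .
\]
\end{proof}

\subsection{The Value of the Game}
The limiting game is played on the second moments $S$ of the state and $V$ of the prediction error. For $S,V\succeq0$, let $\cM(S,V)$ be the set of pairs $X\succeq0$, $Y\succeq0$, of orders $2n$ and $n$, such that
\[
X_{11}=V,\qquad \tr X_{22}\le\rho^2\tr S,\qquad \tr Y\le\tr\big([I,\,I]X[I,\,I]^T\big)/(\lambda-1).
\]
These are the second moments of $(e,w)$ and of $c$ allowed by~\eqref{mom}. An estimator with gain $L$ leaves the error
\[
\cE_L(X,Y)=[I-L,\,-L]\,X\,[I-L,\,-L]^T+LYL^T .
\]
Let $V^+\preceq V$ be its minimum in the semidefinite order, attained by the least-squares gain. Put $U=S-V^+$ and $V'=AV^+A^T+\omega^2I$. For $S\succeq V\succ0$, define $\Phi_{N+1}=0$ and
\begin{equation}
\Phi_i(S,V)=\tr QS+\sup_{(X,Y)\in\cM(S,V)}\inf_K\Big\{\tr(K^TRKU)+\Phi_{i+1}\big((A-BK)U(A-BK)^T+V',\,V'\big)\Big\}.\label{dp}
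\end{equation}
Finally, let $J_N^*=\Phi_1(\mu_1\mu_1^T+\sigma_1^2I,\;\sigma_1^2I)$.

\begin{theorem}\label{t:val}
For every plant and every horizon $N$,
\[
\lim_{k\to\infty}\underline J_N^k=\lim_{k\to\infty}\overline J_N^k=J_N^*.
\]
Moreover, for each $\tau>0$, one randomized linear strategy has cost at most $J_N^*+\tau$ for every $k\ge1$ and every admissible attack.
\end{theorem}

The proof, in the appendix, constructs both strategies of an approximate saddle point. For the plant of~\cite{ldl} the recursion can be solved.

\begin{corollary}\label{c:sc}
Let $n=1$ and $(A,B,Q,R)=(\alpha,\beta,\theta,\phi)$. For $\chi\in\{0,1\}^N$, set $P_{N+1}=M_{N+1}=0$ and
\begin{gather*}
K_i=\frac{\alpha\beta P_{i+1}}{\phi+\beta^2P_{i+1}},\qquad G_i=\alpha\beta P_{i+1}K_i,\\
P_i=\theta+\alpha^2P_{i+1}-G_i+\chi_i\eta\rho^2(G_i+\alpha^2M_{i+1}),\qquad
M_i=(1-\chi_i\eta)(G_i+\alpha^2M_{i+1}).
\end{gather*}
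Then
\[
J_N^*=\min_\chi\Big\{P_1(\mu_1^2+\sigma_1^2)+M_1\sigma_1^2+\omega^2\sum_{i=2}^N(P_i+M_i)\Big\}.
\]
For a minimizing $\chi$ and every $k$, this cost is guaranteed by the pure strategy
\[
\mu_i^+=\mu_i+\chi_i\eta(\hat s_i-\mu_i),\qquad a_i=-K_i\mu_i^+,\qquad \mu_{i+1}=\alpha\mu_i^++\beta a_i .
\]
\end{corollary}

\begin{remark}
The corollary relates to~\cite{ldl} as follows.
\begin{itemize}
\item For $\rho=0$ it gives the pure-strategy value of~\cite[Corollary 1]{ldl}. For $N=2$ and $\mu_1=0$ it gives the expression in~\cite[Theorem 6]{ldl}.
\item Each stage is either informative ($\chi_i=1$) or babbling ($\chi_i=0$).
\item For $\rho>0$, the control recursion depends on the estimation recursion, because a larger state allows a larger manipulation.
\end{itemize}
\end{remark}

{\bf Infinite horizon:} Linear strategies also suffice for a cost bound that is uniform in the number of copies.

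\begin{theorem}\label{t:inf}
For every plant, the following are equivalent.
\begin{itemize}
\item[(a)] $\sup_{k,N}\underline J_N^k/N<\infty$.
\item[(b)] $\sup_NJ_N^*/N<\infty$.
\item[(c)] One randomized linear strategy $f$ satisfies $\sup_{k,N,g}J_N^k(f,g)/N<\infty$.
\end{itemize}
\end{theorem}

The proof is in the appendix.

\subsection{The Stabilization Threshold}
We now consider a single plant, $k=1$. The converse below holds in a fixed dimension over an infinite horizon, and it uses only blind attacks.

\begin{theorem}\label{t:thr}
(i) If $B$ is invertible and $\|A\|^2<\Lambda$, then under every admissible attack the feedback $a_i=-\eta B^{-1}A\hat s_i$ gives
\[
\limsup_{i\to\infty}E|s_i|^2\le\frac{n\omega^2}{1-\|A\|^2/\Lambda}.
\]
(ii) For every $\tau>0$ there is $n_0$, depending only on $\tau$, with the following property. Let $A$ be symmetric, with $r\ge1$ eigenvalues whose squares are at least $(1+\tau)\Lambda$, counted with multiplicity. If $\max(r,\Lambda)\ge n_0$, then for any $B$ there is a blind attack under which $E|s_i|^2$ grows exponentially for every agent strategy.
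\end{theorem}

Part (ii) combines two attacks, which are constructed in the appendix. The first does not require symmetry of $A$.

\begin{proposition}\label{p:hi}
Let $\rho>0$. There is $C=C(\lambda,\rho)$ such that, for $n\ge C$, invertible $A$ and any $B$, some blind attack forces
\[
\liminf_{i\to\infty}\frac{E\log(1+|s_i|)}{i}\ge\frac{\log|\det A|}{n}-\frac12\log\Lambda-\frac{C}{n^{1/6}}-\frac{\log(2+\log_2^+\|A\|)}{n}
\]
for every agent strategy.
\end{proposition}

\begin{proposition}\label{p:sm}
For every $\tau>0$ there is $\Lambda_0$ such that, if $n=1$, $A=\alpha$, $\Lambda\ge\Lambda_0$ and $\alpha^2\ge(1+\tau)\Lambda$, then some blind attack makes $Es_i^2$ grow exponentially for every agent strategy.
\end{proposition}

\begin{proof}
We prove Theorem~\ref{t:thr}. Lemma~\ref{l:key} with $\mu=0$ gives $E|s_{i+1}|^2\le(\|A\|^2/\Lambda)E|s_i|^2+n\omega^2$, which proves (i).

For (ii), the adversary attacks a span of eigenvectors and reports its orthogonal complement truthfully. The initial state and disturbances in the complement are independent of those in the span, so they can be regarded as part of the agent's seed. Also, $\Sigma_i$ is block diagonal. A blind attack on the span is thus a blind attack on the plant. If $\Lambda\ge\Lambda_0$, apply Proposition~\ref{p:sm} to one eigenvector.

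Next fix $(\lambda,\rho)$. If $\rho=0$, maximal noise on one eigenvector gives a Gaussian belief with $\sigma_{i+1}^2=\alpha^2\sigma_i^2/\lambda+\omega^2$, which grows exponentially. If $\rho>0$, apply Proposition~\ref{p:hi} to the $r$ eigenvectors. Let $x\ge\frac12\log((1+\tau)\Lambda)$ be the mean logarithm of their absolute eigenvalues. On their span $\log\|A\|\le rx$, so the last term in the proposition is at most $(1+x+\log r)/r$. The lower bound is therefore positive for $r\ge r_0(\lambda,\rho,\tau)$, and Jensen's inequality gives exponential growth.

It remains to choose $r_0$ uniformly on the compact set of points $p=(1/\lambda,\rho)\in[0,1]^2$ with $\Lambda(p)\le\Lambda_0$. Given $p$, choose $t<1$ such that $(1+\tau/2)\Lambda(tp)<(1+\tau)\Lambda(p')$ for all $p'$ near $p$. Points $p'$ close enough to $p$ dominate $tp$ in both coordinates, so they permit every attack permitted at $tp$. Hence $r_0$ for the point $tp$ and the margin $\tau/2$ works near $p$. A finite subcover completes the proof.
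\end{proof}

\begin{remark}
If $\varepsilon'\le0<\varepsilon$, the adversary may use a positive subinterval for which $\Lambda$ is arbitrarily close to $1$. Hence, for any $|\alpha|>1$ and any $\lambda$, the plant $A=\alpha I$ cannot be stabilized once $n$ is large.
\end{remark}

The largeness condition in Theorem~\ref{t:thr}(ii) cannot be dropped.

\begin{proposition}\label{p:non}
Let $n=1$, $(A,B)=(\alpha,\beta)$ with $\beta\ne0$, and $\lambda=\infty$. If $|\alpha|<\sqrt\Lambda+1$, then a nonlinear strategy keeps $Es_i^2$ bounded under every admissible attack.
\end{proposition}
\begin{proof}
Here $\sqrt\Lambda=1/\rho$, so $q=|\alpha|\rho/(1+\rho)<1$. Set $r_1=|\hat s_1|/(1-\rho)\ge|s_1|$ and $r_{i+1}=qr_i$, and let
\[
l_i=\frac{|\hat s_i|}{1+\rho},\qquad u_i=\min\Big\{\frac{|\hat s_i|}{1-\rho},\max(r_i,l_i)\Big\},\qquad a_i=-\frac\alpha\beta\,\mathrm{sgn}(\hat s_i)\frac{l_i+u_i}2 .
\]
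Then $|s_i|\ge l_i$, $(u_i-l_i)/2\le\rho r_i/(1+\rho)$ and $(|s_i|-u_i)_+\le(|s_i|-r_i)_+$. It follows that
\[
(|s_{i+1}|-r_{i+1})_+\le|\alpha|(|s_i|-r_i)_++|z_i|.
\]
Thus $|s_{T+1}|\le q^T\frac{1+\rho}{1-\rho}|s_1|+\sum_{i\le T}|\alpha|^{T-i}|z_i|$. Choose $T$ so that the first coefficient is below one, and restart every $T$ stages.
\end{proof}

\section{NUMERICAL RESULTS}\label{sec:num}
The table evaluates the asymptotic critical pole $\sqrt\Lambda$ from~\eqref{Lam}. Its first column is the value $\sqrt\lambda$ that appears in the game with disclosure.
\begin{center}
\begin{tabular}{|c||c|c|c|c|}\hline
$\varepsilon/\varepsilon'$ & $1$ & $1.5$ & $3$ & $9$\\\hline
$\lambda=2$ & $1.414$ & $1.387$ & $1.265$ & $1.104$\\
$\lambda=10$ & $3.162$ & $2.712$ & $1.754$ & $1.216$\\
$\lambda=\infty$ & $\infty$ & $5$ & $2$ & $1.25$\\\hline
\end{tabular}
\end{center}
Raising the floor cannot make up for a hidden gain. For example, if $\varepsilon/\varepsilon'=3$, no value of $\lambda$ protects a symmetric plant with sufficiently many poles at $2.1$.

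\section{CONCLUSION}\label{sec:con}
We determined the many-copy value of the adversarial LQG game without disclosure. For fully actuated symmetric plants, we found the stabilization threshold in the limits of many unstable modes and of small attacks. Linear strategies are optimal in each of these limits. The exact value and threshold in a fixed dimension remain open, as does the finite-horizon value when only blind attacks are allowed.

\appendix
\subsection{Proofs of Theorem~\ref{t:val} and Corollary~\ref{c:sc}}
{\it Step 1: a dual form of~\eqref{dp}.} We define sets $\cC_i$ of {\it certificates}, starting from $\cC_{N+1}=\{(0,0,0)\}$. For $q=(L,P',M',\gamma')$ with $(P',M',\gamma')\in\cC_{i+1}$, put
\begin{gather*}
K=(R+B^TP'B)^{-1}B^TP'A,\qquad G=K^T(R+B^TP'B)K\preceq A^TP'A,\\
\psi_q(S,X,Y)=\tr[(Q+A^TP'A-G)S]+\tr[(G+A^TM'A)\cE_L(X,Y)]+\omega^2\tr(P'+M')+\gamma'.
\end{gather*}
Let $\cC_i$ consist of the triples $P\succeq0$, $M\succeq0$, $\gamma\ge0$ for which some finitely supported law of $q$ satisfies
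\begin{equation}
E_q\psi_q(S,X,Y)\le\tr PS+\tr MV+\gamma\quad\text{for all }S,V\succeq0,\ (X,Y)\in\cM(S,V).\label{cert}
\end{equation}
We claim that, for $S\succeq V\succ0$,
\begin{equation}
\Phi_i(S,V)=\max_{\cM(S,V)}\inf_q\psi_q=\inf_{\cC_i}\,(\tr PS+\tr MV+\gamma).\label{dual}
\end{equation}
Assume that $\Phi_{i+1}$ has the last form, and insert it in~\eqref{dp}. The first equality then follows from
\begin{equation}
a^TRa+(As+Ba)^TP'(As+Ba)=s^T(A^TP'A-G)s+(a+Ks)^T(R+B^TP'B)(a+Ks).\label{sq}
\end{equation}
The set $\cM(S,V)$ is compact and convex, and each $\psi_q$ is affine. By the minimax theorem, $\Phi_i$ is the infimum, over finitely supported laws of $q$, of $F(S,V)=\max_{\cM(S,V)}E_q\psi_q$.

The graph of $\cM$ is convex, so each $F$ is concave and nonnegative on the pairs $S,V\succeq0$. At a point with $S,V\succ0$ it has a supporting affine function. That function is nonnegative on the whole cone, so its coefficients are positive semidefinite and form a certificate. Conversely, every certificate dominates some $F$. This proves~\eqref{dual}.

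{\it Step 2: the agent.} The agent holds a certificate in $\cC_i$ and a prediction $\mu$. It draws $q$ from the law in~\eqref{cert} and sets
\[
\mu^+=\mu+L(\hat s-\mu),\qquad a=-K\mu^+,\qquad \mu'=A\mu^++Ba .
\]
It continues with $\mu'$ and the certificate $(P',M',\gamma')$.

Condition on the earlier draws and put $e=s-\mu$. Let $S=Ess^T/k$ and $V=Eee^T/k$, and let $X,Y$ be the corresponding second moments of $(e,w)$ and $c$. Lemma~\ref{l:key} gives $(X,Y)\in\cM(S,V)$, and $q$ is independent of $(s,e,w,c)$. By~\eqref{sq}, the expected stage cost per copy plus the expected value of the next certificate equals $E_q\psi_q(S,X,Y)$. By induction, the remaining cost per copy is at most $\tr PS+\tr MV+\gamma$, from any square-integrable starting point. With~\eqref{dual}, this proves the last claim of the theorem and $\overline J_N^k\le J_N^*$.

{\it Step 3: an ideal attack.} Fix $\tau\in(0,1)$ and ignore the pointwise constraint $|w|\le\rho|s|$ for now. Suppose that, given $\cF_i$, the columns of $e=s-\mu$ are i.i.d.\ $\cN(0,V)$. Put $S=\mu\mu^T/k+V$. Select measurably a maximizer $(X^*,Y^*)$ in~\eqref{dual}, and let
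\[
X=(1-\tau)X^*+\tau\,\mathrm{diag}(V,0),\qquad Y=(1-\tau)^2Y^*.
\]
Both inequalities defining $\cM$ now hold with an extra factor $1-\tau$ on the right. Also, $\psi_q(S,X,Y)\ge(1-\tau)^2\Phi_i(S,V)$ for every $q$.

The adversary draws $w$ given $e$ so that the columns of $(e,w)$ are i.i.d.\ $\cN(0,X)$. It adds noise with i.i.d.\ $\cN(0,Y)$ columns. The posterior is Gaussian with column covariance $V^+$ and mean $\mu^+$, where $\mu^+-\mu$ has i.i.d.\ $\cN(0,V-V^+)$ columns. Thus the supposition holds at the next stage, whatever the action.

Both $ss^T/k$ and $S^+=\mu^+(\mu^+)^T/k+V^+$ have conditional mean $S$. After conjugation by $S^{-1/2}$, their entries have variance $O(1/k)$, uniformly in the history. Likewise, $|w|^2/k$ has variance at most $2(\tr X_{22})^2/k$. By Chebyshev's inequality, with conditional probability $1-O(1/k)$,
\begin{equation}
ss^T/k\succeq(1-\tau/2)S,\qquad S^+\succeq(1-\tau/2)S,\qquad |w|\le\rho|s|.\label{good}
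\end{equation}
On this event, apply~\eqref{sq} to the columns of $\mu^+$, for each certificate in $\cC_{i+1}$. For every action, the stage cost per copy plus $\Phi_{i+1}$ at the next pair $(S',V')$ is then at least
\[
(1-\tau)\inf_q\psi_q(S,X,Y)\ge(1-\tau)^3\Phi_i(S,V).
\]
Hence the realized total cost per copy is at least $(1-\tau)^{3N}J_N^*$ with probability $1-O(1/k)$, uniformly over agents.

{\it Step 4: an admissible attack.} Compute $\mu,V,X,Y$ and draw $w$ by the same formulas. If $|w|\le\rho|s|$, realize $w$ by a gain matrix; otherwise use $\Pi_i=I$. Add the prescribed noise if it satisfies~\eqref{floor} under the true conditional law of $\Pi_is_i$; otherwise add none. The latter test depends only on $\cF_i$, so the attack is admissible.

We show by induction on the stage that the real and ideal plays are $o(1)$-close in total variation as $k\to\infty$, uniformly over agents. By~\eqref{good}, closeness extends from the start of a stage to the choice of $\Pi_is_i$. The conditional laws of $\Pi_is_i$ given $\cF_i$ are then $o(1)$-close with probability $1-o(1)$. A law that is $o(1)$-close to a Gaussian has at least $1-o(1)$ times its variance in each eigendirection, uniformly, by scaling and lower semicontinuity of the variance. Because of the factor $1-\tau$, the noise is therefore permitted with probability $1-o(1)$. This completes the induction.

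Costs are nonnegative, so $\liminf_k\underline J_N^k\ge(1-\tau)^{3N}J_N^*$. Letting $\tau\to0$ proves the theorem.

{\it Step 5: the scalar plant.} The gains $L=0$ and $L=\eta$, together with~\eqref{key}, give
\[
V^+\le\min_{\chi\in\{0,1\}}\big[(1-\chi\eta)V+\chi\eta\rho^2S\big].
\]
Equality is attained as follows. Put $d=\min(V,\rho^2S)$, let $e+w$ and $w$ be uncorrelated with variances $V-d$ and $d$, and take $Y=(V-d)/(\lambda-1)$. Then $V^+=d+(V-d)/\lambda$, which is the right side. In~\eqref{dual}, $V^+$ enters with the nonnegative weight $G+\alpha^2M'$, so this choice is optimal for the adversary. Backward induction gives the stated recursions. By~\eqref{key}, each $\chi$ yields certificates with deterministic $q$ and $L=\chi_i\eta$, so Step 2 applies. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{t:inf}}
Clearly (c) implies (a), and (a) implies (b) by Theorem~\ref{t:val}. Assume $J_N^*\le CN$ for all $N$, and take $N=2T$. By~\eqref{dual}, some certificate in $\cC_1$ has $\gamma\le2CT+1$. Setting $S=V=0$ in~\eqref{cert} gives $\gamma\ge E_q[\omega^2\tr(P'+M')+\gamma']$. We can thus choose successive certificates with
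\[
\omega^2\sum_{i=2}^{T+1}\tr(P_i+M_i)\le2CT+1.
\]
One of them has $\tr(P_i+M_i)\le C'=(2C+1)/\omega^2$, and it covers at least $T$ stages. Started from a state $s$ with $\mu=0$, its strategy incurs an expected total cost of at most $C'E|s|^2+k\gamma_i$ over those stages.

Run this strategy for a secret number of stages, uniform on $\{1,\dots,T-1\}$, and then restart it. The state $s'$ at the restart satisfies
\[
E|s'|^2\le\frac{\|Q^{-1}\|}{T-1}\big(C'E|s|^2+k\gamma_i\big).
\]
Fix $T$ so that the coefficient of $E|s|^2$ is below one. Then $E|s|^2/k$ at the restarts, and the expected cost per copy of each run, are bounded uniformly in $k$ and in the attack. The first $N$ stages lie within the first $N$ runs, for every $N$. This proves (c). \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{p:hi}}
Scale the state so that $\omega=1$. Constants in $O(\cdot)$ depend only on $\lambda$ and $\rho$. At the first stage they may also depend on $\sigma_1$, which does not affect the limit. Put
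\[
p=\frac{1+\rho}2,\qquad \bar\pi=1-\rho^2,\qquad b=\frac{1-\rho^2}{\rho^2},\qquad\text{so that}\qquad \frac1{\Lambda-1}=\frac1{\lambda-1}+\frac1{b\eta}.
\]
Let $\Xi_i$ be a uniformly random orthogonal projection of rank $\lfloor pn\rfloor$, let $u_i$ be uniform on $[1-1/n,1]$, and let $g_i\sim\cN(0,I)$, all independent. The attack is
\[
\Pi_i=(1+\rho)I-2\rho u_i\Xi_i,\qquad \Delta_i=\frac{\Sigma_i}{\lambda-1},\qquad x_i=s_i+\Delta_i^{1/2}g_i,\qquad \hat s_i=\Pi_ix_i .
\]
It is blind, with equality in~\eqref{blind}. We first show that the random gain acts almost like Gaussian noise.

\begin{lemma}\label{l:haar}
For a unit vector $v$ and $t\in[e^{-1/n},1]$, the law of $t\sqrt{nb}\,(\Pi v/\bar\pi-v)$ has relative entropy $O(\log n)$ with respect to $\cN(0,I)$.
\end{lemma}
\begin{proof}
The vector equals $t\sqrt{n/(p(1-p))}\,(pv-u\Xi v)$. Write $\Xi v=\zeta v+\sqrt{\zeta(1-\zeta)}\,\xi$. Here $\zeta$ has the beta law with parameters $\lfloor pn\rfloor/2$ and $(n-\lfloor pn\rfloor)/2$, and $\xi$ is independent and uniform on the unit sphere of $v^\perp$. Since $E\zeta=p+O(1/n)$, the vector has second moment $n+O(1)$.

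The map $(u,\zeta)\mapsto(u\zeta,u\sqrt{\zeta(1-\zeta)})$ is injective, with absolute Jacobian $\frac u2\sqrt{\zeta/(1-\zeta)}$. Therefore
\[
h(u\Xi v)=h(u)+h(\zeta)+E\log\Big(\frac u2\sqrt{\frac{\zeta}{1-\zeta}}\Big)+(n-2)E\log\big(u\sqrt{\zeta(1-\zeta)}\big)+\log\mathrm{area}(\mathbb S^{n-2}).
\]
The densities of $u$ and $\zeta$ are $O(n)$. Moreover, $E\log\zeta=\log p+O(1/n)$ and $E\log(1-\zeta)=\log(1-p)+O(1/n)$. Stirling's formula now gives $h(u\Xi v)\ge\frac n2\log(2\pi e\,p(1-p)/n)-O(\log n)$. The vector in the lemma thus has entropy at least $\frac n2\log(2\pi e)-O(\log n)$. With the second moment, this proves the claim.
\end{proof}

We use Talagrand's inequality~\cite{tal}: a random vector $W$ can be coupled with $W_0\sim\cN(0,I)$ so that $E|W-W_0|^2\le2\KL(P_W\|\cN(0,I))$.

\begin{lemma}\label{l:near}
Let $X,W$ be random vectors in $\mathbb R^n$ with $\Var X=n\Gamma$ and $E\KL(P_{W|X}\|\cN(0,I))\le\delta$. Then
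\[
I(X;X+W)\le\tfrac n2\log(1+\Gamma)+2\sqrt{2n\delta}+2\delta .
\]
\end{lemma}
\begin{proof}
Center $X$. Comparing the output with $\cN(0,(1+\Gamma)I)$ gives
\[
I(X;X+W)\le\delta+\frac n2\log(1+\Gamma)+\frac{E|X+W|^2}{2(1+\Gamma)}-\frac{E|W|^2}2 .
\]
Applied conditionally on $X$, Talagrand's inequality gives a standard Gaussian $W_0$, independent of $X$, with $E|W-W_0|^2\le2\delta$. Hence $E|X+W|^2\le(\sqrt{n(1+\Gamma)}+\sqrt{2\delta})^2$ and $E|W|^2\ge n-2\sqrt{2n\delta}$. Substituting proves the lemma.
\end{proof}

{\it Step 1: side information.} For the analysis only, we give the agent the past disturbances and the two magnitudes
\[
j_i=\lceil\log_2\max(1,|s_i|)\rceil,\qquad \ell_i=\lceil n\log|x_i|\rceil .
\]
Let $\cG_i$ be generated by the seed, $j_1$, and $(\hat s_t,z_t,j_t,\ell_t)_{t<i}$. Let $\cH_i$ be generated by $\cG_i$, $j_i$ and $\ell_i$. Note that $\cF_i\subset\cG_i$ and that $s_i-A^{i-1}s_1$ is $\cG_i$-measurable. Since each $z_i$ is independent of everything before it, the chain rule gives
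\begin{equation}
I(s_1;\cG_{N+1})\le H(j_1)+\sum_{i=1}^N\big[H(j_i|\cG_i)+H(\ell_i|\cG_i,j_i)+I(s_i;\hat s_i|\cH_i)\big].\label{chain}
\end{equation}
We bound the three terms in turn. Recall that an integer variable $\xi$ satisfies $H(\xi)\le2+\log(1+E|\xi|)$.

{\it Step 2: the coarse magnitude.} Let $q=\lceil\log_2^+\|A\|\rceil$, $m_1=j_1$ and $m_{i+1}=\min(m_i,j_i)+q$. Then $s_i$ lies in a $\cG_i$-measurable ball of radius $2^{m_i}$. Indeed, when $j_i<m_i$ we replace the current ball by the ball of radius $2^{j_i}$ about the origin, and in either case we apply the dynamics.

Put $d_i=(m_i-j_i)_+$. If $d_i>0$, it determines $j_i$. If $d_i=0$, then $j_i\ge m_i$ and $|s_i|$ lies in a known interval of length $2^{m_i+1}$, which leaves at most three values of $j_i$. Also, $\sum_{i\le N}d_i=m_1-m_{N+1}+qN\le j_1+qN$. By concavity,
\begin{equation}
\frac1N\sum_{i=1}^NH(j_i|\cG_i)\le2+\log3+\log(1+q+Ej_1/N).\label{coarse}
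\end{equation}

{\it Step 3: the fine magnitude.} Let $\varrho=\max(2^{j_i},\sqrt{\tr\Delta_i})$, which is known given $(\cG_i,j_i)$. We have $E(|x_i|/\varrho)\le2$ and
\[
\log^+\frac{\varrho}{|x_i|}\le\log2+\log^+\frac1{|s_i|}+\log^+\frac{(|s_i|^2+\tr\Delta_i)^{1/2}}{|x_i|}.
\]
The middle term has mean $O(1)$, because the last disturbance gives each coordinate of $s_i$ a bounded density. Given $(s_i,\Delta_i)$, some coordinate of the Gaussian vector $x_i$ has second moment at least $(|s_i|^2+\tr\Delta_i)/n$. For real Gaussian variables $\xi$ with $E\xi^2=1$, the density on $[-\frac12,\frac12]$ is uniformly bounded, so $E\log^+(1/|\xi|)=O(1)$. The last term therefore has mean $O(\log n)$. Thus $E|\ell_i-\lceil n\log\varrho\rceil|=O(n\log n)$, and
\begin{equation}
H(\ell_i|\cG_i,j_i)=O(\log n).\label{fine}
\end{equation}

{\it Step 4: the observation.} Drop the index $i$. Put $r=e^{\ell/n}$ and $t=r^2/(nb)$, so that $e^{-1/n}r<|x|\le r$. Define $g'$ by
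\[
\hat s/\bar\pi=s+\Delta^{1/2}g+\sqrt t\,g'.
\]
Let $\delta=E[\KL(P_{g,g'|s,\cH}\|\cN(0,I_{2n}))\,|\,\cH]$. The contribution of $g$ to $E\delta$ is $I(g;\ell|s,\cG,j)\le H(\ell|\cG,j)$. That of $g'$ given $g$ is bounded by Lemma~\ref{l:haar}, since $\Pi$ is independent of $(s,g,\cH)$. So $E\delta=O(\log n)$.

Apply Lemma~\ref{l:near} conditionally on $\cH$, after multiplying by $(\Delta+tI)^{-1/2}$. With $S=\Cov(s|\cH)$, this gives
\begin{equation}
I(s;\hat s|\cH)\le\tfrac n2E\log(1+\Gamma)+O(\sqrt{n\log n}),\qquad \Gamma=\tfrac1n\tr\big[(\Delta+tI)^{-1}S\big].\label{info}
\end{equation}
We claim that
\begin{equation}
E\log(1+\Gamma)\le\log\Lambda+O(n^{-1/6}).\label{snr}
\end{equation}
If $\lambda=\infty$, then $\Delta=0$ and $\tr S\le r^2$, so $\Gamma\le b=\Lambda-1$.

Let $\lambda<\infty$. The disturbance ensures $\Delta\succ0$. Work in an eigenbasis of $\Delta$, with eigenvalues $\nu_1,\dots,\nu_n$. A few of them may dominate, so we truncate. Let $\kappa=n^{4/5}$ and choose $\nu>0$ with $\sum_l\min(\nu_l,\nu)=\kappa\nu$. At most $\kappa$ eigenvalues exceed $\nu$. Put $T=\mathrm{diag}(\min(1,\nu/\nu_l))$ and
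\[
X=\frac1n\sum_l\frac{S_{ll}}{\nu_l},\qquad Y=\frac{\tr TS}{\kappa\nu},\qquad Z=\frac1n\sum_{\nu_l>\nu}\frac{S_{ll}}{\nu_l}.
\]
Since $E[S|\cF]\preceq\Sigma=(\lambda-1)\Delta$, we have $EX\le\lambda-1$, $EY\le\lambda-1$ and $EZ\le(\lambda-1)n^{-1/5}$.

Conditionally on $\cH$, couple $g$ with a standard Gaussian independent of $s$, at mean squared distance at most $2\delta$. Using $T\preceq I$, $T\Delta\preceq\nu I$ and $\tr T\Delta=\kappa\nu$, we get
\[
r\ge E[x^TTx|\cH]^{1/2}\ge\sqrt{\kappa\nu(1+Y)}-\sqrt{2\nu\delta}.
\]
On the event $\Omega=\{2\delta\le n^{2/5}\}$, it follows that $r^2\ge(1-n^{-1/5})^2\kappa\nu(1+Y)$. For any $\vartheta\in[0,1]$, the Cauchy--Schwarz inequality gives $(\nu_l+t)^{-1}\le\vartheta^2/\nu_l+(1-\vartheta)^2/t$. Using this for $\nu_l\le\nu$, we obtain on $\Omega$
\[
\Gamma\le Z+\vartheta^2X+\frac{(1-\vartheta)^2b}{(1-n^{-1/5})^2}\,\frac{Y}{1+Y}.
\]
By concavity, $E[Y/(1+Y)]\le\eta$. The minimum of $\vartheta^2(\lambda-1)+(1-\vartheta)^2b\eta$ is $\Lambda-1$. Hence $E[\Gamma1_\Omega]\le\Lambda-1+O(n^{-1/5})$.

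Off $\Omega$ we use $\log(1+\Gamma)\le\log(1+X)\le\sqrt X$. Markov's inequality gives $\Pr(\Omega^c)=O(n^{-2/5}\log n)$, so this event contributes $O(n^{-1/5}\sqrt{\log n})$. Jensen's inequality now gives~\eqref{snr}.

{\it Step 5: growth.} We have
\[
h(s_{N+1})\ge h(s_{N+1}|\cG_{N+1})=h(s_1)+N\log|\det A|-I(s_1;\cG_{N+1}).
\]
Comparison with the density proportional to $(1+|s|)^{-n-\tau}$ gives $h(s_{N+1})\le(n+\tau)E\log(1+|s_{N+1}|)+C_{n,\tau}$. Insert~\eqref{chain}--\eqref{snr}, divide by $N$, and let $N\to\infty$ and then $\tau\to0$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{p:sm}}
When the attack is small, the prior is almost flat on the scale of the perturbation, so the posterior takes the shape of the perturbation. We show that such beliefs recur with enough probability to force growth.

{\it Step 1: regular beliefs.} Fix $\gamma>0$ with $(1+\tau)(1-7\gamma)>1$. Let $\xi$ have a smooth even density $p$, with variance one and support in $[-1-\gamma,1+\gamma]$. Let $g$ be an independent standard Gaussian, with density $\varphi$. Let $\mathcal K$ be the family of densities of $t_1\xi+t_2g$ with $t_1^2+t_2^2=1$.

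One of $|t_1|,|t_2|$ is at least $1/\sqrt2$, so a constant $L_0\ge1$ bounds $\kappa(u)$, $|\kappa'(u)|$ and $|u\kappa'(u)|$ for all $\kappa\in\mathcal K$. Put $L=4L_0$. Choose $T$ such that $\int_{-T}^T\kappa$ and $\int_{-T}^Tu^2\kappa$ are at least $1-\gamma$ for all $\kappa\in\mathcal K$. Let $\gamma_1=\gamma/((1+T^2)(2T+1))$.

Call a belief {\it regular}, with center $m$ and scale $\sigma$, if the density $f$ of $(s-m)/\sigma$ is $L$-Lipschitz and $\|f-\kappa\|_1\le\gamma_1$ for some $\kappa\in\mathcal K$. The initial belief is regular. Restricting to $[-T,T]$ shows that a regular belief has variance at least $(1-\gamma-4T^2\gamma_1)\sigma^2\ge(1-2\gamma)\sigma^2$.

Put $\zeta^2=\rho^2+1/\lambda$, so that $1/\Lambda\le\zeta^2\le2/\Lambda$. Take $\Lambda_0$ so large that $\rho\le\gamma$ and $L\zeta\sqrt{1+T^2}\le\gamma_1^2/4$.

{\it Step 2: the attack.} At a regular belief, the adversary reports
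\[
\hat s=\frac{s-\delta g}{1+\rho_0\tilde\xi},\qquad \delta=\frac{(1-2\gamma)\sigma}{\sqrt\lambda},\qquad \rho_0=\frac{(1-2\gamma)\rho}{\sqrt{1+m^2/\sigma^2}}.
\]
Here $\tilde\xi$ is independent, with density $p(\xi)/(Z(1+\rho_0\xi))$ and normalizing constant $Z$. Since $|\rho_0\tilde\xi|\le(1-\gamma)\rho\le\rho/(1+\rho)$, the gain lies in $[1-\rho,1+\rho]$ and $Z\le1+\rho$. The variance bound of Step 1 gives~\eqref{blind}.

The joint density of $(\hat s,\tilde\xi,g)$ is $Z^{-1}p(\xi)\varphi(g)$ times the belief density at $\hat s+\rho_0\hat s\xi+\delta g$. Put
\[
v=\frac{\hat s-m}\sigma,\qquad r=r(v)=\frac{(\rho_0^2\hat s^2+\delta^2)^{1/2}}\sigma,\qquad u=\frac{s-\hat s}{\sigma r}.
\]
Almost surely $r>0$, and $(v,u)$ has joint density $Z^{-1}f(v+ru)\kappa_v(u)$ for some $\kappa_v\in\mathcal K$. For $|v|\le T$,
\begin{equation}
r(v)^2=(1-2\gamma)^2\Big[\rho^2\frac{(v+m/\sigma)^2}{1+m^2/\sigma^2}+\frac1\lambda\Big]\le(1+T^2)\zeta^2,\label{rv}
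\end{equation}
so that $Lr\le\gamma_1^2/4$. Call the stage a {\it success} if $|v|\le T$ and $f(v)\ge\gamma_1$. This is a public event. After the first failure, the adversary reports truthfully.

{\it Step 3: success preserves regularity.} Let $F(v)=\int f(v+ru)\kappa_v(u)\,du$, so that $|F(v)-f(v)|\le Lr$. The posterior density of $u$ is $f^+(u)=f(v+ru)\kappa_v(u)/F(v)$. On success,
\[
\|f^+-\kappa_v\|_1\le\frac{2Lr}{F(v)}\le\gamma_1,\qquad \mathrm{Lip}(f^+)\le L_0\frac{f(v)+2Lr}{f(v)-Lr}\le2L_0 .
\]
Take the next center to be $\alpha\hat s+Ba$ and the next scale to be $\sigma'=(\alpha^2\sigma^2r^2+\omega^2)^{1/2}$. The normalized next state is $t_1u+t_2z/\omega$ with $t_1^2+t_2^2=1$. This operation maps $\mathcal K$ into itself and does not increase $L^1$ distances. The resulting Lipschitz constant is at most $\min(2L_0/t_1^2,1/t_2^2)\le L$. So the next belief is regular.

{\it Step 4: growth.} The density of $v$ is $F/Z$. On success $F\ge f-\gamma_1$, and elsewhere in $[-T,T]$ we have $f-\gamma_1<0$. Using~\eqref{rv} and the evenness of $\kappa$,
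\begin{align*}
E[r^21_{\rm success}|\cF_i]&\ge Z^{-1}\int_{-T}^Tr^2(f-\gamma_1)\,dv\ \ge\ Z^{-1}\Big(\int_{-T}^Tr^2\kappa\,dv-\gamma\zeta^2\Big)\\
&\ge(1-\gamma)\big[(1-2\gamma)^2(1-\gamma)-\gamma\big]\zeta^2\ \ge\ (1-7\gamma)/\Lambda .
\end{align*}
The bound does not depend on the center $m$, through which the actions enter. Let $\Omega_i$ be the event that all stages before $i$ succeed, and let $\sigma_i$ be the scale at stage $i$. Then
\[
E[\sigma_{i+1}^21_{\Omega_{i+1}}]\ge(1+\tau)(1-7\gamma)\,E[\sigma_i^21_{\Omega_i}].
\]
Since $Es_i^2\ge(1-2\gamma)E[\sigma_i^21_{\Omega_i}]$, the second moment grows exponentially. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{huang} S. Huang, N. Papernot, I. Goodfellow, Y. Duan, and P. Abbeel, ``Adversarial attacks on neural network policies,'' arXiv:1702.02284, 2017.
\bibitem{ldl} Z. Li, G. D\'an, and D. Liu, ``A game theoretic analysis of LQG control under adversarial attack,'' arXiv:2009.02877, 2020.
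\bibitem{cs} V. Crawford and J. Sobel, ``Strategic information transmission,'' {\it Econometrica}, vol. 50, 1982.
\bibitem{syg} S. Sar{\i}ta\c{s}, S. Y\"uksel, and S. Gezici, ``Dynamic signaling games with quadratic criteria under Nash and Stackelberg equilibria,'' arXiv:1704.03816, 2017.
\bibitem{ne} G. Nair and R. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' {\it SIAM J. Control Optim.}, vol. 43, 2004.
\bibitem{bmf} J. Braslavsky, R. Middleton, and J. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' {\it IEEE Trans. Autom. Control}, vol. 52, 2007.
\bibitem{fx} M. Fu and L. Xie, ``The sector bound approach to quantized feedback control,'' {\it IEEE Trans. Autom. Control}, vol. 50, 2005.
\bibitem{kp} P. Khargonekar and K. Poolla, ``Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers,'' {\it Syst. Control Lett.}, vol. 6, 1986.
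\bibitem{tikk} B. Ta\c{s}kesen, D. Iancu, \c{C}. Ko\c{c}yi\u{g}it, and D. Kuhn, ``Distributionally robust linear quadratic control,'' in {\it Proc. NeurIPS}, 2023.
\bibitem{dprz} J. Ding, Y. Peres, G. Ranade, and A. Zhai, ``When multiplicative noise stymies control,'' {\it Ann. Appl. Probab.}, vol. 29, pp. 1963--1992, 2019.
\bibitem{li26} M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, and S. Jin, ``How much sensing information is needed to control an unstable linear system?'' arXiv:2606.31396, 2026.
\bibitem{basar} T. Ba\c{s}ar, ``The Gaussian test channel with an intelligent jammer,'' {\it IEEE Trans. Inf. Theory}, vol. 29, 1983.
\bibitem{pw} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' {\it IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{bl} R. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' {\it IEEE Trans. Autom. Control}, vol. 45, 2000.
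\bibitem{gs} P. Grover and A. Sahai, ``Witsenhausen's counterexample as assisted interference suppression,'' {\it Int. J. Syst. Control Commun.}, vol. 2, 2010.
\bibitem{tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' {\it Geom. Funct. Anal.}, vol. 6, 1996.
\end{thebibliography}
\end{document}
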